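# If One-Way Functions Exist, Deletion-Compliance Does Not Compose

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Goldwasser and Vasudevan formalized the right to be forgotten as *deletion-compliance*, a guarantee against polynomial-time users and an unbounded distinguisher. They proved that two compliant data collectors remain compliant when run side by side, provided that the user requesting deletion is oblivious to their replies.

We show that this proviso cannot be removed if one-way functions exist. We construct two collectors with one-round protocols, each statistically compliant against all adaptive polynomial-time users. They share no state and never communicate. Yet together they can retain a user's data, and disclose it to a third party, although the user deletes every session.

We also prove a converse for request–response collectors that keep all their memory in their state, a class that contains our examples. Any failure of composition with inverse-polynomial advantage at all large security parameters yields a one-way function. For this class, such failures exist if and only if one-way functions do.

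## 1 Introduction

A person who asks to be forgotten rarely has only one company to ask. Laws such as the GDPR and the CCPA place a duty to erase on each data collector. Users, however, deal with many collectors at once, and carry the answers of one into their requests to another. A guarantee of deletion is most useful if it can be checked one collector at a time.

Garg, Goldwasser and Vasudevan [GGV20] gave a general definition of such a guarantee. A collector $\mathcal X$ interacts with a deletion-requester $\mathcal Y$ and an environment $\mathcal Z$ that stands for everyone else. It is *statistically deletion-compliant* if, once $\mathcal Y$ has deleted all its sessions, the state of $\mathcal X$ and the view of $\mathcal Z$ are statistically close to what they would have been without $\mathcal Y$.

Their Theorem 2.2 says that two compliant collectors, running independently, form a compliant system for *oblivious* requesters. These use replies only to compute deletion tokens. Since each collector is already assumed to withstand adaptive requesters, one might expect the restriction to be an artifact of the proof.

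> *If two collectors never communicate, and each of them forgets, does the pair forget?*

**Our Contributions.** Our main result is a counterexample. As in [GGV20], both $\mathcal Y$ and $\mathcal Z$ run in probabilistic polynomial time (PPT).

**Theorem 1.1.** *Suppose that one-way functions exist. There are two statistically deletion-compliant collectors with one-round protocols, and a PPT pair $(\mathcal Z,\mathcal Y)$ interacting with their composite, with the following property. The requester submits a random string $d\in\{0,1\}^\lambda$. Except with negligible probability, after all its sessions are deleted, $d$ appears both in the collectors' state and in the view of $\mathcal Z$. In particular, the composite is not even computationally deletion-compliant.*

One would hope for an unconditional counterexample to a statement about statistical distance. Our second result shows that the assumption is necessary for *request–response collectors with explicit state* (Definition 2.2). This class includes the collectors of Theorem 1.1.

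**Theorem 1.2.** *Let $\mathcal X_1,\mathcal X_2$ be statistically deletion-compliant request–response collectors with explicit state. Suppose that some PPT pair has advantage at least $1/\mathrm{poly}(\lambda)$ against their composite for all large $\lambda$. Then one-way functions exist. If the bound holds for infinitely many $\lambda$, then infinitely-often one-way functions exist.*

**Corollary 1.3.** *One-way functions exist if and only if there are two statistically deletion-compliant request–response collectors with explicit state whose composite admits a PPT attack with inverse-polynomial advantage for all large $\lambda$.*

We also show, without assumptions, that compliance for any fixed number of sessions does not imply compliance in general (Proposition 3.3). Thus obliviousness matters for the composition of requesters as well.

### 1.1 Our Techniques

**A test, and a way to pass it.** Our first collector, the *auditor*, gives $\mathcal Y$ a random challenge $v_0$ and supervises a chain of steps $v_0\to v_1\to\dots\to v_\lambda$. An efficient requester cannot steer this chain to a value that $\mathcal Z$ can predict. If $\mathcal Z$ names $v_\lambda$ anyway, the auditor copies the requester's data into a record of $\mathcal Z$. When the auditor runs alone, this almost never happens.

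The second collector, the *aggregator*, computes a valid chain for $\mathcal Y$ and tells $\mathcal Z$ its endpoint. The endpoint is essentially uniform whether or not $\mathcal Y$ is present, so disclosing it does not violate compliance.

**Serving everyone at once.** The main difficulty is that the aggregator cannot tell which user is $\mathcal Y$. Nor can it serve only the first few users, since later ones would then detect them. It must lead any number of users, with different challenges, to one short endpoint. It must also hide them from each other, even when some leave midway.

We place users at random leaves of a binary tree and merge their chains toward the root. Each step masks a hash of the current value with a pad that was committed in advance. The binding property makes the auditor's test sound. Statistical hiding makes occupied subtrees look like empty ones.

**The converse.** Compliance says nothing directly about the requester's own transcript. We first show that moving the requester's departure by one step is invisible even to a distinguisher who holds the transcript up to that step. The proof runs many copies of the requester and uses the fact that the state left after deletion is short.

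This lets us simulate a collector with messages flowing only from $\mathcal Z$ to $\mathcal Y$. The environment runs the collector on its own requests, and the requester samples replies consistent with the resulting state. That sampling is efficient if one-way functions do not exist.

### 1.2 Lessons from the Counterexample

Statistical compliance of a collector may rest on a task being hard for its users. A second collector can make that task feasible, even though it is efficient and lets no information pass from the requester to the environment. It only has to supply suitably correlated replies. Checking collectors separately is therefore not enough, even when they are fully isolated from each other.

### 1.3 Related Work

The closest results are the two composition theorems of [GGV20]. Godin and Lamontagne [GL22] note their restrictions and propose a weaker, simulation-based definition that composes in parallel. Cohen, Smith, Swanberg and Vasudevan [CSSV23] introduce deletion-as-control, and prove composition when one of two components has a deterministic functionality and a perfect guarantee. Gupta et al. [GJN+21] show that guarantees for non-adaptive machine unlearning can fail under adaptive requests. In our example, each component does withstand adaptive requests. We know of no earlier counterexample to the composition of deletion-compliant collectors, or connection between this question and one-way functions.

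Composition failures are known for information-flow properties [McC87] and for zero knowledge [GK96]. The plan of using one protocol to pass another's test comes from the latter. Our attack is also related to non-signaling attacks on two-prover commitments [CSST11, FF15]. There the attacking device has a fixed set of users and need not erase anything.

The tree follows Merkle trees and the zero-knowledge sets of Micali, Rabin and Kilian [MRK03]. The committed pads follow Blum's coin flipping [Blu81]. The chain-rule argument in Lemma 4.1 is adapted from the de Finetti theorems of Brandão and Harrow [BH13].

## 2 Framework and Definitions

**The Model of Execution.** We use the model of [GGV20], with the numbering of its arXiv version. A collector has a protocol $\pi$ for requests, and a protocol $\pi_D$ that deletes a session of $\pi$ given a token from that session. It is not told who owns a session.

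The environment may send arbitrary messages to the collector, may write to $\mathcal Y$, and decides when $\mathcal Y$ runs. The requester uses the prescribed client programs, deletes only its own sessions, and cannot write to $\mathcal Z$. We let it take many steps per activation, which $\mathcal Z$ could arrange anyway by activating it repeatedly.

When $\mathcal Z$ stops, all sessions of $\mathcal Y$ are completed and deleted. We call this polynomial-time procedure *withdrawal*. The requester may also carry it out earlier.

Both $\mathcal Z$ and $\mathcal Y$ are uniform and run in time $\mathrm{poly}(\lambda)$ whatever replies they receive. A collector runs in time polynomial in $\lambda$ and the total length of its requests. We write $\Delta$ for statistical distance.

**Definition 2.1** ([GGV20, Definition 2.2]). The *advantage* of $(\mathcal Z,\mathcal Y)$ is the statistical distance between the final pair $(\mathit{state}_{\mathcal X},\mathit{view}_{\mathcal Z})$ in the real execution and in the ideal execution, where $\mathcal Y$ is silent. A collector is *statistically deletion-compliant*, or simply *compliant*, if every PPT pair has negligible advantage.

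The negligible function may depend on the pair. We do not use the numerical error of [GGV20, Definition 2.7], which takes a supremum over machines separately for each $\lambda$.

The *composite* of two collectors runs them independently and routes each session to the one it addresses. Its state is the pair of their states. A collector is *one-round* if $\pi$ consists of one message and one reply, and $\pi_D$ of one message.

**Definition 2.2.** A collector is *request–response with explicit state* if it speaks only in reply to the sender of a request, and computes its reply and next state from the request, its current state, and fresh coins. In particular, it assigns any session identifiers it uses, and its memory of unfinished sessions counts as state.

### 2.1 Cryptographic Tools

In a commitment scheme, a sender $S(w;\omega)$ with message $w\in\{0,1\}^\lambda$ and coins $\omega$ interacts with a receiver. The pair $(w,\omega)$ *opens* a transcript if the sender's messages in it are those that $S(w;\omega)$ would send.

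**Fact 2.3** ([HNO+09]). *If one-way functions exist, there is a polynomial-time commitment scheme with the following properties.*

- *Hiding: for some negligible $\eta$, the views of any receiver, even an unbounded cheating one, on any two messages are within distance $\eta$.*
- *Binding: no PPT sender, after interacting with the honest receiver, can open the transcript to two different messages with non-negligible probability.*

The version for strings follows by committing bit by bit. We pad so that the number and lengths of messages are fixed.

**Fact 2.4** ([IL89]). *Let $f_\lambda$ be computable in time $\mathrm{poly}(\lambda)$, and let $\rho$ be a uniform input. Suppose there is a polynomial $p$ such that every PPT algorithm $\mathsf{Inv}$ satisfies*
$$\Delta\big((\rho,f_\lambda(\rho)),\ (\mathsf{Inv}(1^\lambda,f_\lambda(\rho)),f_\lambda(\rho))\big)\ge 1/p(\lambda)$$
*for all large $\lambda$. Then one-way functions exist. With "infinitely many" in place of "all large", infinitely-often one-way functions exist.*

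### 2.2 Accounts from Deletion Requests

We describe our examples in an intermediate model. A user of an *account-based* collector can open an account, receiving a uniform $\lambda$-bit identifier. It can then send messages of a fixed polynomial length $\ell$ in that account, receive replies, and close the account. Only the party that opened an account can send in it or close it. Withdrawal closes all accounts of $\mathcal Y$, and compliance is defined as before.

Passwords do not implement this ownership rule, because $\mathcal Z$ can hand its password to $\mathcal Y$. We implement it by letting users communicate through their choice of what to delete.

> **The one-round collector $\mathsf{Wrap}(\mathcal X)$.** It runs the account-based collector $\mathcal X$ and keeps tables of *switches* and *handles*. Each gets a uniform $\lambda$-bit name, which is both the reply and the deletion token of the session that created it.
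>
> - $\mathsf{switch}$: create a switch.
> - $\mathsf{open}(s_1,\dots,s_{2N})$: open an account of $\mathcal X$. Create a handle holding its identifier, the list of names $s_j$, an empty buffer, and the account's latest reply (initially the identifier).
> - $\mathsf{read}(\kappa)$: return the latest reply in handle $\kappa$, if there is one. The deletion token is $\bot$.
> - Deleting a stored switch $s$: erase it. Then visit the handles that list $s$, in order of their names. In each, append $j\bmod 2$ to the buffer, where $j$ is the first position of $s$. If the buffer now has $\ell$ bits, send them in the account, store the reply, and empty the buffer.
> - Deleting a stored handle: close its account and erase the handle.

Here and below, tables are stored sorted and without gaps, and scratch space is erased after each request. A request is ignored if it is malformed, out of turn, or draws a name or identifier already in use.

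**Lemma 2.5.** *If $\mathcal X$ is compliant, so is $\mathsf{Wrap}(\mathcal X)$. The same holds when requesters are limited to $k$ accounts and $k$ sessions, respectively. Moreover, a party can operate an account for $m\ge1$ messages through $\mathsf{Wrap}(\mathcal X)$ using $O(m\ell)$ sessions, deleting only its own.*

*Proof.* For the last assertion, create $2m\ell$ switches and a handle listing them. To send $b$ as the $j$-th bit, delete $s_{2j-b}$. Obtain replies with $\mathsf{read}$.

For compliance, fix $(\mathcal Z,\mathcal Y)$ running in time $q$. We define a pair $(\mathcal Z^*,\mathcal Y^*)$ for $\mathcal X$. First, $\mathcal Z^*$ samples two lists of $q$ names, one for each party's requests, and sends the requester's list to $\mathcal Y^*$.

Each starred party runs its original, keeps that original's switches and handles, and owns the corresponding accounts. At every activation, $\mathcal Z^*$ sends its tables to $\mathcal Y^*$, so that $\mathcal Y^*$ can answer all reads by $\mathcal Y$. When $\mathcal Z$ deletes a switch, $\mathcal Z^*$ visits its own handles in order. Before, between and after these visits, it activates $\mathcal Y^*$ to visit the handles whose names fall in the intervening range. At the end it tells $\mathcal Y^*$ to simulate the withdrawal of $\mathcal Y$.

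Say that a *clash* occurs if two sampled names coincide, or a request of $\mathcal Z$ contains a name on the requester's list. Without a clash, $\mathcal Z$ never reads or deletes an object of $\mathcal Y$, and no handle of $\mathcal Z$ lists a switch of $\mathcal Y$. The simulation is then exact, in both the real and ideal executions. The final state of the wrapper and the view of $\mathcal Z$ are a fixed function of $(\mathit{state}_{\mathcal X},\mathit{view}_{\mathcal Z^*})$.

In the ideal execution, the requests of $\mathcal Z$ are independent of the requester's list, so a clash has probability $\mathrm{poly}(\lambda)2^{-\lambda}$. The event is determined by the view of $\mathcal Z^*$. By compliance of $\mathcal X$, it is negligible in the real execution too. A second use of compliance now bounds the advantage of $(\mathcal Z,\mathcal Y)$. Finally, $\mathcal Y^*$ opens no more accounts than $\mathcal Y$ opens sessions. ∎

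## 3 Scenarios in Which Composition Fails

Our account-based collectors keep one record per open account. Closing an account erases that record and changes nothing else. In the next two constructions, the first message in an account makes it either a *pool* or a *member* of a pool. Both use the scheme of Fact 2.3. We number the two halves of a $2\lambda$-bit string $0$ and $1$.

### 3.1 The Auditor

> **The collector $\mathcal A$.** A pool holds a list of matrices and a *vault*, both initially empty. Its owner may send:
>
> - $\mathsf{tick}$, at most $\lambda$ times. On the $i$-th, draw a uniform $g_i\in\mathbb F_2^{\lambda\times2\lambda}$, store it and return it.
> - $\mathsf{finish}(z)$, at most once. Find the current members of this pool that have completed stage $\lambda$ with $v_\lambda=z$. Copy their data into the vault, in sorted order, and return the vault.
>
> An account becomes a member by sending $\mathsf{join}(P,u,d)$, where $P$ identifies a pool with no matrices yet. Here $u\in\{0,1\}^\lambda$ is its *address* and $d\in\{0,1\}^\lambda$ its *data*. It receives a uniform $v_0\in\{0,1\}^{2\lambda}$. It may then complete stages $i=1,\dots,\lambda$ in order:
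>
> 1. While $P$ has exactly $i-1$ matrices, the owner carries out one complete commitment, with $\mathcal A$ as the honest receiver. Afterwards only the transcript is kept.
> 2. While $P$ has exactly $i$ matrices, the owner sends $(w,\omega,v_i)$. This is accepted if $(w,\omega)$ opens the transcript and half $u_i$ of $v_i$ equals $w\oplus g_iv_{i-1}$.
>
> A member's messages change only its own record.

**Theorem 3.1.** *With the commitment scheme of Fact 2.3, $\mathcal A$ is compliant.*

The proof is in Appendix A.1. Apart from guessed or repeated identifiers, $\mathcal Y$ can affect a record of $\mathcal Z$ only through $\mathsf{finish}$. If that happened often, two runs of $\mathcal Y$ with the same address and different challenges would often reach the same $z$. Rewinding the stage where their chains meet would break binding.

### 3.2 The Aggregator

Consider the binary tree whose nodes at level $i$ are the strings of length $\lambda-i$, where the children of $p$ are $0p$ and $1p$. The ancestor of the leaf $u$ at level $i$ is $u_{>i}=u_{i+1}\cdots u_\lambda$.

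> **The collector $\mathcal B$.** A pool stores only how far it has progressed. An account becomes a member by sending $\mathsf{enroll}(P,v_0)$, where $P$ is a pool that has not started. Its leaf $u$ is its own identifier, and its current value is $v=v_0$. The pool's owner begins stage 1 by sending $\mathsf{start}$. Stage $i$ runs as follows.
>
> 1. When the stage begins, draw a uniform pad $w_p\in\{0,1\}^\lambda$ for each node $p$ at level $i-1$ that has a member of the pool beneath it. Each such member's record receives $w=w_p$ and its own fresh coins $\omega$.
> 2. During the stage, each member's owner may act as the receiver in one execution of $S(w;\omega)$. The transcript is kept in that member's record.
> 3. The pool's owner ends the stage by sending $\mathsf{tick}(g)$, with $g\in\mathbb F_2^{\lambda\times2\lambda}$. Each node $p$ at level $i-1$ gets a label $c_p$. If a current member lies beneath $p$, then $c_p=w\oplus gv$, using that member's pad and value. Otherwise $c_p$ is uniform, and is drawn only if needed.
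> 4. In the same operation, each member's value becomes $v=(c_{0p},c_{1p})$ for $p=u_{>i}$, and $(w,\omega,v)$ is placed in its *mailbox*. If $i<\lambda$, the next stage begins. If $i=\lambda$, the pool's owner receives $z=(c_0,c_1)$.
>
> A member's owner may read its mailbox at any time.

By induction, all members beneath a node at level $i-1$ have the same value in stage $i$. The labels are therefore well defined. Only polynomially many are needed.

**Theorem 3.2.** *With the commitment scheme of Fact 2.3, $\mathcal B$ is compliant.*

The proof is in Appendix A.2. A pad stays statistically hidden until its stage ends, so every label may be treated as uniform, whether or not its subtree is occupied.

### 3.3 Running the Two Together

*Proof of Theorem 1.1.* The collectors $\mathsf{Wrap}(\mathcal A)$ and $\mathsf{Wrap}(\mathcal B)$ are one-round and satisfy Definition 2.2. They are compliant by Theorems 3.1 and 3.2 and Lemma 2.5. By the same lemma, we may describe the attack in terms of accounts.

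1. $\mathcal Z$ creates pools $P_A$ and $P_B$ at the two collectors and sends their identifiers to $\mathcal Y$.
2. $\mathcal Y$ opens an account at $\mathcal B$, with identifier $u$. It opens one at $\mathcal A$, sends $\mathsf{join}(P_A,u,d)$ and receives $v_0$. It sends $\mathsf{enroll}(P_B,v_0)$ to $\mathcal B$. Then $\mathcal Z$ starts $P_B$.
3. For $i=1,\dots,\lambda$, the parties do the following.
   - $\mathcal Y$ relays the commitment between the sender in $\mathcal B$ and the receiver in $\mathcal A$.
   - $\mathcal Z$ obtains $g_i$ from $\mathcal A$ and sends $\mathsf{tick}(g_i)$ to $\mathcal B$.
   - $\mathcal Y$ reads its mailbox at $\mathcal B$ and submits the contents to $\mathcal A$.
4. $\mathcal Z$ has now received $z$ from $\mathcal B$. It sends $\mathsf{finish}(z)$ to $\mathcal A$.

The schedule is fixed, so $\mathcal Z$ needs no message from $\mathcal Y$. Suppose no names or identifiers collide. In stage $i$, half $u_i$ of the new value is the label of $u_{>i-1}$, which equals $w\oplus g_iv_{i-1}$. So every stage is accepted, and $v_\lambda=z$.

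Hence $d$ is returned to $\mathcal Z$ and stored in the vault of $P_A$. The withdrawal of $\mathcal Y$ acts only on its own accounts and leaves this vault intact. In the ideal execution the vault is empty. ∎

The failure also occurs for two copies of a single collector. Let it toss a coin at initialization and then behave as $\mathsf{Wrap}(\mathcal A)$ or $\mathsf{Wrap}(\mathcal B)$. It is compliant, but the attack has advantage at least $1/4-\mathrm{negl}(\lambda)$ against two independent copies.

### 3.4 Few Sessions versus Many

Theorem 2.1 of [GGV20] passes from one session to many for oblivious requesters. The next example rules out such a reduction for general requesters.

**Proposition 3.3.** *For every constant $k\ge1$, there is a one-round collector that is compliant for requesters with at most $k$ sessions, but against which a requester with $O(k\lambda)$ sessions has advantage $1-\mathrm{negl}(\lambda)$.*

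*Proof.* Let each account store one pointer to an identifier. If the pointers of open accounts ever form a directed cycle of length $k+1$, set a permanent flag. The only replies are the identifiers themselves.

Except with negligible probability, identifiers are distinct and no account of $\mathcal Z$ points to one of $\mathcal Y$. Every cycle then has a single owner, so a requester with at most $k$ accounts has no effect on the flag. A requester with $k+1$ accounts can set it alone. Apply Lemma 2.5. ∎

## 4 One-Way Functions Are Necessary

All collectors in this section satisfy Definition 2.2. Their protocols may have many rounds. An *operation* of $\mathcal Z$ is one message to a collector. An operation of $\mathcal Y$ is one call to a prescribed client, which runs until it returns. Each has a reply, possibly empty.

We put pairs $(\mathcal Z,\mathcal Y)$ in the following *normal form*. The environment draws a string $r$ containing both parties' coins and sends it to $\mathcal Y$. There are $n=\mathrm{poly}(\lambda)$ rounds, with $n$ a power of two.

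- In odd rounds, $\mathcal Z$ issues an operation determined by $r$ and its own earlier replies, and forwards the reply to $\mathcal Y$.
- In even rounds, $\mathcal Y$ issues an operation determined by $r$ and all earlier replies.

Rounds may be idle. Padding with idle rounds puts any pair in this form without reducing its advantage. Let $\tau_t$ consist of $r$ and the operations and replies of the first $t$ rounds.

### 4.1 Revealing the Requester's Past

After $t-1$ rounds, consider two endings.

- *Ending 0:* $\mathcal Y$ withdraws. Then, if $t$ is odd, $\mathcal Z$ plays round $t$.
- *Ending 1:* round $t$ is played. Then $\mathcal Y$ withdraws.

Let $U_t^b$ be the collector's final state under ending $b$, together with the reply to $\mathcal Z$ in round $t$ if $t$ is odd.

**Lemma 4.1.** *For a compliant collector and a PPT pair in normal form,*
$$\sum_{t=1}^n\Delta\big((\tau_{t-1},U_t^0),(\tau_{t-1},U_t^1)\big)$$
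*is negligible.*

*Proof.* Choose $t$ uniformly and drop it from the subscripts. Let $W$ consist of $t$, $r$ and the replies to $\mathcal Z$ before round $t$. Let $T$ be the replies to $\mathcal Y$ before round $t$. It suffices to show that
$$D=\Delta\big((W,T,U^0),(W,T,U^1)\big)$$
is negligible.

Let $L$ be a polynomial bound on the length of $U^b$ when $\mathcal Y$ is silent. By compliance, $|U^b|\le L$ except with negligible probability. In all experiments below we replace longer outcomes by $\bot$. This changes $D$ negligibly and bounds the entropy of the outcome by $L+1$.

Fix a polynomial $M$. Run $\mathcal Z$ with $M$ copies of $\mathcal Y$. All copies receive $r$ and the replies to $\mathcal Z$. Copy $j$ has its own sessions and its own replies $T_j$ before round $t$. In even rounds, the copies act in order.

Draw a uniform $e\in\{0,1\}^M$ and let copy $j$ use ending $e_j$. For even $t$, the copies carry out their endings in order. For odd $t$, those with $e_j=0$ withdraw, then $\mathcal Z$ plays its round, and then the others withdraw. Let $U$ be the outcome. Choose $j$ uniformly from $[M]$, and put
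$$b=e_j,\qquad G=(j,e_{-j},W,T_1,\dots,T_{j-1}).$$

No copy needs another copy's replies, and $\mathcal Z$ needs none of them. We may therefore regard any chosen set of copies as the requester, and everything else as the environment. By compliance, removing that set changes negligibly the joint distribution of $U$ and all that this environment knows. We use the sets $\{j\}$ and $[M]\setminus\{j\}$, and let $\epsilon$ be a negligible bound for both.

With copy $j$ removed, $b$ is independent of $(G,U)$. So in the full experiment, the distributions of $(G,U)$ given $b=0$ and given $b=1$ are within $2\epsilon$.

The pair $(G,T_j)$ is independent of $b$, since $b$ is not used before round $t$. Let $T'$ be a fresh sample from the distribution of $T_j$ given $G$. The chain rule gives
$$I(T_j;U\mid G,b)=\frac1M\,I(T_1,\dots,T_M;U\mid e,W)\le\frac{L+1}M .$$
By Pinsker's inequality, $(b,G,U,T_j)$ is within $\sqrt{(L+1)/M}$ of $(b,G,U,T')$. Since $T'$ is generated from $G$ in the same way for both values of $b$, the distributions of $(W,T_j,U)$ given $b=0$ and given $b=1$ are within $2\epsilon+2\sqrt{(L+1)/M}$.

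Finally, removing all copies except $j$ shows that $(b,W,T_j,U)$ is within $\epsilon$ of $(b,W,T,U^b)$. Hence
$$D\le 2\sqrt{(L+1)/M}+\mathrm{negl}(\lambda).$$
Neither $D$ nor $L$ depends on $M$, and $M$ is an arbitrary polynomial. So $D$ is negligible. ∎

### 4.2 Proof of Theorem 1.2

Fix a pair in normal form for the composite of $\mathcal X_1$ and $\mathcal X_2$. A *history* of $\mathcal X_i$ lists the operations addressed to it, marked with their issuers, and their replies. A transcript $\tau$ determines two histories $h_1,h_2$. We write $hoa$ for $h$ extended by operation $o$ and reply $a$.

**The function.** On input $\rho$, the function $f_\lambda$ uses $\rho$ as the coins for the following process. Choose a uniform $t\in[n]$, run the real composite execution for $t$ rounds, and let $\mathcal Y$ withdraw. If round $t$ was an operation $o$ of $\mathcal Y$ at $\mathcal X_i$, output $(i,h,o,\sigma)$, where $h$ is the history of $\mathcal X_i$ before $o$ and $\sigma$ is its final state. Otherwise output $\bot$.

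Let $\mathsf{Inv}$ be any PPT algorithm, and let $\delta(\lambda)$ be its distance in Fact 2.4. We will prove that
$$\text{advantage}\le n\delta+\mathrm{negl}(\lambda).\tag{1}$$
If the advantage is at least $1/p(\lambda)$ and $\lambda$ is large, this gives $\delta\ge1/(2np)$. Neither $f_\lambda$ nor $2np$ depends on $\mathsf{Inv}$, so both parts of the theorem follow from Fact 2.4.

**The real execution.** Let $\mu_i(h,\sigma)$ be the probability that $\mathcal X_i$, given the operations of $h$ in order, returns the replies of $h$ and is in state $\sigma$ after a subsequent withdrawal. We sum over omitted arguments, so that
$$\mu_i(h)=\sum_\sigma\mu_i(h,\sigma),\qquad \mu_i(ho,\sigma)=\sum_a\mu_i(hoa,\sigma).$$
Let $\theta(\tau)$ be the probability of the string $r$ in $\tau$ if all operations in $\tau$ are those the parties would choose, and zero otherwise. The collectors are independent, so the real transcript and final states have distribution
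$$\theta(\tau)\,\mu_1(h_1,\sigma_1)\,\mu_2(h_2,\sigma_2).$$

**The simulation.** Define a distribution $R_i(a\mid h,o,\sigma)$ as follows. Run $\mathsf{Inv}$ on $(i,h,o,\sigma)$, and output the reply in the chosen round $t$ of the execution described by the resulting coins. Use a default reply if these coins are malformed.

The *simulated* $\mathcal X_i$ starts from the usual initial state. It handles operations of $\mathcal Z$ by running $\mathcal X_i$. It answers operations of $\mathcal Y$ by sampling from $R_i$, leaving its state unchanged. Let $K_i(a,\sigma'\mid h,o,\sigma)$ be this transition rule. For any function $\phi$ of histories and states, write
$$(\phi K_i)(hoa,\sigma')=\sum_\sigma\phi(h,\sigma)K_i(a,\sigma'\mid h,o,\sigma).$$

Define $\nu_i$ to equal $\mu_i$ on the empty history and $\nu_iK_i$ on longer ones. When both collectors are simulated, the transcript and final states have distribution $\theta\nu_1\nu_2$. In that experiment $\mathcal Y$ affects neither the states nor $\mathcal Z$. Their joint distribution is thus exactly the ideal one.

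**Two sources of error.** The error of a single step is
$$d_i(h,o)=\tfrac12\sum_{a,\sigma'}\big|(\mu_iK_i)(hoa,\sigma')-\mu_i(hoa,\sigma')\big| .$$
For an operation of $\mathcal Z$, put $\alpha_i=d_i$ and $\beta_i=0$. For an operation of $\mathcal Y$, put
$$\alpha_i(h,o)=\tfrac12\sum_\sigma\big|\mu_i(h,\sigma)-\mu_i(ho,\sigma)\big|,$$
$$\beta_i(h,o)=\tfrac12\sum_{a,\sigma}\big|\mu_i(ho,\sigma)R_i(a\mid h,o,\sigma)-\mu_i(hoa,\sigma)\big| .$$
In both cases $d_i\le\alpha_i+\beta_i$.

In the next display, $\tau$ ranges over transcripts of fewer than $n$ rounds whose next round is not idle. Its next operation is $o$, addressed to $\mathcal X_i$, and $k=3-i$ indexes the other collector. Define
$$E_\alpha=\sum_\tau\theta(\tau)\,\nu_k(h_k)\,\alpha_i(h_i,o),\qquad E_\beta=\sum_\tau\theta(\tau)\,\mu_k(h_k)\,\beta_i(h_i,o).$$

**Claim 4.2.** *$E_\alpha$ is negligible.*

**Claim 4.3.** *$E_\beta\le n\delta$.*

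**Claim 4.4.** *The advantage is at most $E_\alpha+E_\beta$.*

Together these give (1). It remains to prove them.

*Proof of Claim 4.2.* Fix $i$. Run the parties with the real $\mathcal X_i$ and the simulated $\mathcal X_k$. The environment can maintain the simulated state, since only its own operations change it. It sends this state to the requester, who runs $R_k$ locally.

Add the simulation's coins to $r$, and treat rounds addressed to $\mathcal X_k$ as idle. The result is a PPT pair in normal form for $\mathcal X_i$ alone. Apply Lemma 4.1 to it.

The composite transcript $\tau_{t-1}$ is a function of this pair's transcript, and has distribution $\theta(\tau)\nu_k(h_k)\mu_i(h_i)$. If $o$ belongs to $\mathcal Z$, its joint distributions with $U_t^0$ and $U_t^1$ are obtained by replacing $\mu_i(h_i)$ with $(\mu_iK_i)(h_ioa,\sigma')$ and $\mu_i(h_ioa,\sigma')$. If $o$ belongs to $\mathcal Y$, the replacements are $\mu_i(h_i,\sigma)$ and $\mu_i(h_io,\sigma)$. Thus the part of $E_\alpha$ with this $i$ is at most the sum in Lemma 4.1. ∎

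*Proof of Claim 4.3.* Consider the joint distribution of $f_\lambda(\rho)$ and the true reply in round $t$. It gives $((i,h,o,\sigma),a)$ probability
$$\frac1n\,\mu_i(hoa,\sigma)\sum_\tau\theta(\tau)\mu_k(h_k),$$
where the sum is over transcripts with $h_i=h$ and next operation $o$. Replacing the true reply by a sample from $R_i$ replaces $\mu_i(hoa,\sigma)$ by $\mu_i(ho,\sigma)R_i(a\mid h,o,\sigma)$. The distance between these distributions is exactly $E_\beta/n$. It is at most $\delta$, since the reply is a function of the coins. ∎

*Proof of Claim 4.4.* The two errors are measured in different experiments, so we follow a part of the probability mass that is common to all of them. Let $\xi_i$ equal $\mu_i$ on the empty history, and set
$$\xi_i(hoa,\sigma')=\min\big\{(\xi_iK_i)(hoa,\sigma'),\ \mu_i(hoa,\sigma')\big\}.$$
By induction, $\xi_i\le\mu_i$ and $\xi_i\le\nu_i$. Writing $x_+=\max(x,0)$, the mass lost in one step is
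$$\xi_i(h)-\sum_a\xi_i(hoa)=\sum_{a,\sigma'}\big((\xi_iK_i-\mu_i)(hoa,\sigma')\big)_+\le\sum_{a,\sigma'}\big((\mu_iK_i-\mu_i)(hoa,\sigma')\big)_+ .$$
The last sum equals $d_i(h,o)$, because both functions in it have total mass $\mu_i(h)$.

The measure $\theta\xi_1\xi_2$ initially has mass one. Over $n$ rounds it loses at most
$$\sum_\tau\theta(\tau)\,\xi_k(h_k)\,\big(\alpha_i(h_i,o)+\beta_i(h_i,o)\big)\le E_\alpha+E_\beta .$$
Here we used $\xi_k\le\nu_k$ for the first term and $\xi_k\le\mu_k$ for the second. The remaining measure lies below both $\theta\mu_1\mu_2$ and $\theta\nu_1\nu_2$. These distributions are therefore within $E_\alpha+E_\beta$. Projecting onto the states and the view of $\mathcal Z$ proves the claim. ∎

## A Proofs for Section 3

Fix a PPT pair $(\mathcal Z,\mathcal Y)$ with total running time at most $q=\mathrm{poly}(\lambda)$. Here a *clash* means that two identifiers drawn during the execution coincide, or that a message of $\mathcal Z$ names an account of $\mathcal Y$ as its pool.

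### A.1 Proof of Theorem 3.1

Consider a *separated* execution in which the two parties' records are kept in different tables. Operations of $\mathcal Z$ consult only its own table. Operations of $\mathcal Y$ may read both tables but, as in $\mathcal A$, write only to its own. The requester's table is empty at the end. So the final state and the view of $\mathcal Z$ have exactly their ideal distribution.

Say that a member owned by $\mathcal Y$ *wins* if $\mathcal Z$ owns its pool and finishes that pool with a value $z$, at a time when the member is open and has completed stage $\lambda$ with $v_\lambda=z$. The real and separated executions agree until there is a clash or a win.

In the separated execution, the view of $\mathcal Z$ is independent of the identifiers drawn for $\mathcal Y$. A clash thus has probability $O(q^22^{-\lambda})$. The theorem follows from the next claim.

**Claim A.1.** *In the separated execution, a win has negligible probability.*

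*Proof.* Choose a uniform $j\in[q]$ and call the $j$-th account of $\mathcal Y$ the *target*. Let $\varepsilon$ be the probability that it wins. It suffices to show that $\varepsilon$ is negligible.

*Two requesters.* Run the execution until $\mathcal A$ is about to draw the target's $v_0$. At this point its pool $P$ and address $u$ are fixed. Duplicate $\mathcal Y$ and its table. Continue both copies alongside the single environment, delivering its messages to both. Use independent coins for the two copies, including the coins that $\mathcal A$ uses on their operations.

Neither copy affects $\mathcal Z$ or its table. Condition on the execution before duplication and on all coins used by $\mathcal Z$ or for its operations. The two copies are then independent, and each is distributed as in the separated execution. By Jensen's inequality, both targets win with probability at least $\varepsilon^2$.

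Mark the second copy's values with tildes. We have $v_0\ne\tilde v_0$ except with probability $2^{-2\lambda}$. If both win, then $v_\lambda=\tilde v_\lambda$, since a pool is finished only once.

Choose a uniform $i\in[\lambda]$. Let $F$ be the event that $\mathcal Z$ owns $P$, both targets complete stage $i$, and
$$v_{i-1}\ne\tilde v_{i-1},\qquad v_i=\tilde v_i .$$
Its probability $\gamma$ is at least $(\varepsilon^2-2^{-2\lambda})/\lambda$. Both copies have the same bit $u_i$. So on $F$, the pads opened in stage $i$ satisfy
$$w\oplus\tilde w=g_i\,(v_{i-1}\oplus\tilde v_{i-1}).\tag{2}$$

*Two matrices.* Take a snapshot of this doubled execution just before the matrix $g_i$ of $P$ is drawn. From it, run two independent continuations, with matrices $g_i$ and $g_i'$. By Jensen's inequality again, $F$ holds in both with probability at least $\gamma^2$.

If $F$ holds, the timing rules of $\mathcal A$ imply that both stage-$i$ commitments were complete at the snapshot. The nonzero vector $x=v_{i-1}\oplus\tilde v_{i-1}$ was also fixed by then. For such an $x$, we have $g_ix=g_i'x$ with probability $2^{-\lambda}$. Otherwise, (2) gives different values of $w\oplus\tilde w$ in the two continuations. One of the two commitments has then been opened to two different messages.

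*Breaking binding.* A PPT sender can simulate this whole experiment. It chooses one of the two copies at random, and lets the external receiver play the part of $\mathcal A$ in that target's stage-$i$ commitment. It aborts if this commitment is not complete at the snapshot. The continuations need only the transcript, so the external receiver is never rewound.

This sender outputs two conflicting openings with probability at least $(\gamma^2-2^{-\lambda})/2$. By binding, $\gamma$ is negligible, and hence so is $\varepsilon$. ∎

### A.2 Proof of Theorem 3.2

We modify the execution in two steps. The modified experiments need not be efficient.

**Hybrid 1.** Generate the sender's messages in each commitment by running $S$ on $0^\lambda$, with separate coins that are not part of the state. The coins $\omega$ in the member's record are now needed only when its stage ends, or at the end of the execution if the record remains in an unfinished stage. At that moment, draw $\omega$ uniformly among the strings for which $S(w;\omega)$ agrees with the transcript so far. Use $\bot$ if there are none.

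**Claim A.2.** *This changes the distribution of the final state and the view of $\mathcal Z$ by at most $q\lambda\eta$.*

**Hybrid 2.** For each pool, draw in advance independent uniform strings $c_p,w_p^*\in\{0,1\}^\lambda$ for all nodes $p$. These tables are not part of the state. When stage $i$ ends with matrix $g$, a member with leaf $u$ and value $v$ sets
$$w=c_{u_{>i-1}}\oplus gv,\qquad\text{and then}\qquad v=(c_{0u_{>i}},c_{1u_{>i}}).$$
The pool's last reply is $(c_0,c_1)$. A member left in an unfinished stage $i$ at the end of the execution has pad $w^*_{u_{>i-1}}$. Commitments and the coins $\omega$ are handled as in Hybrid 1. Finally, when $\mathcal Z$ opens an account or names a pool, only its own accounts are consulted.

**Claim A.3.** *Hybrids 1 and 2 can be coupled to agree unless there is a clash.*

In Hybrid 2, a pool's record and replies depend only on its identifier, messages and tables. A member's record and replies depend only on its own identifier, messages and coins, and on its pool. No member affects any other account.

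Hence the view and records of $\mathcal Z$ have the same joint distribution whether or not $\mathcal Y$ is present. They are also independent of the identifiers drawn for $\mathcal Y$, so a clash has probability $O(q^22^{-\lambda})$. The final state consists of the records of $\mathcal Z$ alone. Applying the two claims to both the real and ideal executions bounds the advantage by
$$2q\lambda\eta+O(q^22^{-\lambda}),$$
which is negligible. We now prove the claims.

*Proof of Claim A.2.* There are at most $q\lambda$ commitments, and we change them one at a time. Until a commitment's coins are needed, they influence the execution only through the sender's messages. Conditioned on $w$ and the rest of the execution so far, they are therefore uniform among the consistent strings. Redrawing them at that moment changes nothing. The commitment sends no further messages afterwards.

Everything outside this sender, including the choice of $w$ and the redrawing, is now an unbounded receiver that may stop early. By hiding, replacing the sender's input $w$ by $0^\lambda$ changes its view by at most $\eta$. ∎

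*Proof of Claim A.3.* In Hybrid 1, no reply depends on a pad before its stage ends. We may postpone drawing the pad until then, or until the end of the execution if the stage never ends. In the second case we call it $w_p^*$.

In the first case, the matrix $g$, the remaining members and their values are all fixed before the pads are drawn. Without a clash, the members beneath an occupied node $p$ share one value $v$. Drawing a uniform $w_p$ and setting $c_p=w_p\oplus gv$ is equivalent to drawing a uniform $c_p$ and setting $w_p=c_p\oplus gv$. An unoccupied node gets a uniform label by definition. This includes a node whose members all left during the stage, whose pad is never used.

Thus all labels are independent and uniform, whatever the set of members, and they may be drawn in advance. This gives the rules of Hybrid 2. The restriction on which accounts are consulted has no effect without a clash. ∎
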